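\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathscr K}
\newcommand{\Oh}{\mathcal O}
\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\eff}{\mathrm{eff}}

\begin{document}
\title{\bf Structured condition numbers for multiple right-hand side quasiseparable linear systems: linear-time evaluation and optimal comparison constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\small
{\bf Abstract.} Let $AX=B$, where $A$ is a nonsingular $n\times n$ $\{1;1\}$-quasiseparable matrix and $B$ has $m$ columns. Meng, Diao and Yu estimate the structured condition number of this system within a factor $n-1$ in $\Oh(mn)$ operations. For entrywise perturbations of a dense or sparse $B$, we show that its exact value can be found in $\Oh(mn)$ operations of real arithmetic, in both the quasiseparable and the Givens-vector representation. For every fixed higher order and fixed $\varepsilon>0$, a deterministic algorithm reaches relative accuracy $\varepsilon$ in $\Oh(mn)$ operations, whereas exact evaluation at order two needs $\Omega(n\log n)$ operations in the algebraic computation tree model. We also determine optimal constants in the comparison theorems for order one. For entrywise perturbations of $B$ and $n\ge5$, the known factors $3(n-2)$, $n-1$ and $n$ become $2n/3$, $(n-1)/2$ and $(n+1)/2$, and none of these can be lowered.
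\end{quote}

\section{Introduction}

A condition number bounds, to first order, the change in the solution of a problem caused by small changes in its data. Consider the multiple right-hand side linear system
\begin{equation}\label{eq:sys}
AX=B,\qquad A\in\R^{n\times n}\text{ nonsingular},\quad 0\ne B\in\R^{n\times m}.
\end{equation}
If $A$ is quasiseparable \cite{EG}, fast solvers work with $\Oh(n)$ parameters of $A$ and never form its entries. The relevant condition number then measures sensitivity to these parameters. To be useful alongside a fast solver, it should be computable in $\Oh(mn)$ operations too.

Dopico and Pom\'es introduced such condition numbers for eigenvalues \cite{DPe} and for linear systems with one right-hand side \cite{DPl}. Meng, Diao and Yu \cite{MDY} extended the results of \cite{DPl} to \eqref{eq:sys}. For $\{1;1\}$-quasiseparable $A$ they give formulas for the condition number $\K^{QS}$ in the quasiseparable representation and for the condition number $\K^{GV}$ in the Givens-vector representation \cite{VVM}. Each formula contains $\Oh(n)$ matrices of size $n\times m$, so evaluating it term by term costs order $mn^2$ even with a fast solver. They therefore use a cheaper effective condition number $\K_\eff$, computable in $\Oh(mn)$ operations. With $\K$ the unstructured componentwise condition number, they prove
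\begin{equation}\label{eq:old}
\K^{GV}\le\K^{QS}\le3(n-2)\K^{GV},\qquad
\K_\eff\le\K^{QS}\le(n-1)\K_\eff,\qquad \K^{QS}\le n\K .
\end{equation}
See \cite[Theorems 5.1, 5.2 and Proposition 5.1]{MDY}; the factor $3(n-2)$ is the one obtained in the proof given there. Later work on least squares problems \cite{AK} also relies on effective condition numbers. We know of no improvement of \eqref{eq:old} and of no exact linear-time method for $\K^{QS}$ or $\K^{GV}$.

In this paper we first remove the factor $n-1$. When $B$ is perturbed entrywise, Theorem~\ref{th:exact} computes $\K^{QS}$ and $\K^{GV}$ exactly in $\Oh(mn)$ operations. It allows arbitrary weights and needs no assumption on the principal minors of $A$. Theorem~\ref{th:approx} extends the cost bound to every fixed quasiseparable order, at any fixed relative accuracy. Theorem~\ref{th:lower} shows that exact evaluation by algebraic computation trees is no longer possible in linear time at order two.

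We then find the best constants in \eqref{eq:old}. They depend on whether $B$ is perturbed entrywise or within a general linear structure, as allowed in \cite{MDY}. For order one and $n\ge3$ the upper bounds are as follows.
\begin{center}
\begin{tabular}{cccc}\hline
ratio&bound from \eqref{eq:old}&general structure on $B$&entrywise\\\hline
$\K^{QS}/\K^{GV}$&$3(n-2)$&$n$&$2n/3$\\
$\K^{QS}/\K_\eff$&$n-1$&$n/2$&$(n-1)/2$\quad$(n\ge5)$\\
$\K^{QS}/\K$&$n$&$(n+1)/2$&$(n+1)/2$\\
$\K_\eff/\K^{GV}$&$3(n-2)$&$2$&$2$\\\hline
\end{tabular}
\end{center}
The new bounds in the first three rows are optimal for each $n$ in the stated range. The constant $2$ is the smallest one valid for all $n$. In particular, the effective condition number can really be too small by a factor of order $n$.

The closest algorithmic work is due to Higham \cite{Hi}, Dhillon \cite{Dh} and Hargreaves \cite{Ha}. They compute unstructured normwise condition numbers of tridiagonal matrices in linear time, and \cite{Ha} also treats diagonal-plus-semiseparable matrices. We borrow from this literature the observation that absolute values preserve the rank-one structure of an inverse. The new point is that the sensitivities to all parameters of $A$ have this structure as well. The auxiliary vectors of Section~\ref{sec:local} are the usual states of a quasiseparable matrix \cite{EG}, and recurrences for principal minors like those of Section~\ref{sec:eval} appear in \cite{EGO}. For higher orders we use the merge-and-reduce technique \cite{BS,AHV}, a prefix tree \cite{LF}, and Auerbach bases, which are familiar from $\ell_1$ regression \cite{DDHKM}. Cauchy sampling in the manner of \cite{In} would give a randomized estimate with an extra logarithmic factor.

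The paper is organized as follows. Section~\ref{sec:pre} recalls the representations and the condition numbers. Section~\ref{sec:local} gives a formula valid for all representations considered here, and Section~\ref{sec:eval} evaluates it. The comparison theorems are proved in Section~\ref{sec:rel}, and their optimality in Section~\ref{sec:ex}. Section~\ref{sec:end} contains concluding remarks.

{\bf Notations.} Absolute values and inequalities of matrices are entrywise, $\|X\|_{\max}=\max_{i,j}|X_{ij}|$, and $e_k$ is the $k$th unit column vector. Empty products equal the identity. An \emph{operation} is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers.

\section{Preliminaries}\label{sec:pre}

In this section we recall the definitions from \cite{EG,DPl,MDY} that we need.

\begin{definition}
A \emph{quasiseparable representation of order $\rho$} of $A$ consists of generators $d_k\in\R$, $p_k,g_k\in\R^{1\times\rho}$, $q_k,h_k\in\R^{\rho\times1}$ and $a_k,b_k\in\R^{\rho\times\rho}$ such that
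\[
A_{kk}=d_k,\qquad A_{lk}=p_la_{l-1}\cdots a_{k+1}q_k\quad(l>k),\qquad
A_{lk}=g_lb_{l+1}\cdots b_{k-1}h_k\quad(l<k).
\]
The unused generators $p_1,a_1,b_1,h_1,q_n,a_n,b_n,g_n$ are set to zero. The entries of the other generators form the parameter vector $\Omega_{QS}$. The $\{1;1\}$-quasiseparable case is $\rho=1$.
\end{definition}

\begin{definition}
Let $\rho=1$. A \emph{Givens-vector representation via tangents} $\Omega_{GV}$ has the parameters $d_k$, $v_k=q_k$, $w_k=g_k$ and, for $2\le k\le n-1$, the tangents $\ell_k,u_k$. Here $p_n=h_n=1$ and
\[
(p_k,a_k)=(c_k,s_k)=\frac{(1,\ell_k)}{\sqrt{1+\ell_k^2}},\qquad
(h_k,b_k)=(r_k,t_k)=\frac{(1,u_k)}{\sqrt{1+u_k^2}} .
\]
\end{definition}

Let $A$ depend differentiably on a parameter vector $\Omega$, and take weights $E=(E_\omega)_{\omega\in\Omega}\ge0$ and $0\le F\in\R^{n\times m}$. The structured condition number of \eqref{eq:sys} is
\[
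\K_{E,F}=\lim_{\eta\to0}\sup\Big\{\frac{\|\delta X\|_{\max}}{\eta\|X\|_{\max}}:
A(\Omega+\delta\Omega)(X+\delta X)=B+\delta B,\ |\delta\Omega|\le\eta E,\ |\delta B|\le\eta F\Big\}.
\]

\begin{proposition}[{\cite[Theorem 3.2]{MDY}}]
We have $\K_{E,F}=\|N\|_{\max}/\|X\|_{\max}$, where
\begin{equation}\label{eq:N}
N=|A^{-1}|F+\sum_{\omega\in\Omega}E_\omega\Big|A^{-1}\frac{\partial A}{\partial\omega}X\Big| .
\end{equation}
\end{proposition}

Taking $E=|\Omega|$ and $F=|B|$ gives $\K^{QS}$ for $\Omega=\Omega_{QS}$, $\K^{GV}$ for $\Omega=\Omega_{GV}$, and $\K$ when $\Omega$ lists the entries of $A$. For $\rho=1$, the number $\K_\eff$ of \cite[Definition 5.1]{MDY} is obtained from $\K^{QS}$ by giving weight zero to all $a_k$ and $b_k$.

We call this the \emph{entrywise model} for $B$. It covers sparse $B$, since $F=|B|$ keeps zero entries zero. In the \emph{general model}, $B=\sum_l\omega^B_lZ_l$ with fixed matrices $Z_l$, and the coefficients $\omega_l^B$ receive relative perturbations. By \cite[Theorem 3.3]{MDY}, the term $|A^{-1}||B|$ is then replaced by
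\begin{equation}\label{eq:genB}
\sum_l|\omega^B_l|\,|A^{-1}Z_l|
\end{equation}
in all four condition numbers. The entrywise model is the case in which the $Z_l$ are distinct matrix units.

\section{Condition numbers for locally parameterized coefficient matrices}\label{sec:local}

In this section we rewrite \eqref{eq:N} in terms of the blocks
\[
P_k=\begin{bmatrix}a_k&q_k&0\\p_k&d_k&g_k\\0&h_k&b_k\end{bmatrix}\in\R^{(2\rho+1)\times(2\rho+1)},\qquad k=1,\dots,n.
\]

\begin{definition}
A representation $\Omega$ is \emph{local of order $\rho$} if the generators of order $\rho$ are differentiable functions of $\Omega$, each parameter enters only one block $P_k$, and each block depends on at most $(2\rho+1)^2$ parameters.
\end{definition}

Both $\Omega_{QS}$ and $\Omega_{GV}$ are local. Our algorithms take as input the blocks, their partial derivatives, the weights and $B$. For $\Omega_{QS}$ and $\Omega_{GV}$, the blocks and derivatives cost $\Oh(n)$ operations when $\rho$ is fixed.

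For a column vector $x$ and a row vector $y$ of length $n$, put $f_0=z_n=0$ and $\lambda_n=\mu_0=0$, and define
\begin{equation}\label{eq:states}
\begin{aligned}
f_k&=a_kf_{k-1}+q_kx_k,&z_{k-1}&=b_kz_k+h_kx_k,\\
\lambda_{k-1}&=\lambda_ka_k+y_kp_k,&\mu_k&=\mu_{k-1}b_k+y_kg_k .
\end{aligned}
\end{equation}
Note that $f_n=z_0=0$ and $\lambda_0=\mu_n=0$. Let $\hat x_k=(f_{k-1}^\top,x_k,z_k^\top)^\top$ and $\hat y_k=(\lambda_k,y_k,\mu_{k-1})$.

\begin{lemma}\label{lem:states}
We have
\begin{equation}\label{eq:local}
P_k\hat x_k=\begin{bmatrix}f_k\\(Ax)_k\\z_{k-1}\end{bmatrix},\qquad
\hat y_kP_k=\big(\lambda_{k-1},\,(yA)_k,\,\mu_k\big).
\end{equation}
If $\omega$ enters only $P_k$, then $y\,(\partial A/\partial\omega)\,x=\hat y_k\,(\partial P_k/\partial\omega)\,\hat x_k$.
\end{lemma}

\begin{proof}
Unrolling \eqref{eq:states} gives
\[
\begin{aligned}
f_{k-1}&=\sum_{l<k}a_{k-1}\cdots a_{l+1}q_lx_l,&z_k&=\sum_{l>k}b_{k+1}\cdots b_{l-1}h_lx_l,\\
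\lambda_k&=\sum_{l>k}y_lp_la_{l-1}\cdots a_{k+1},&\mu_{k-1}&=\sum_{l<k}y_lg_lb_{l+1}\cdots b_{k-1}.
\end{aligned}
\]
These formulas give the middle entries in \eqref{eq:local}, and the outer entries restate \eqref{eq:states}. The terms of $yAx$ that contain a generator with index $k$ add up to
\[
\lambda_ka_kf_{k-1}+\lambda_kq_kx_k+y_kp_kf_{k-1}+y_kd_kx_k+y_kg_kz_k+\mu_{k-1}h_kx_k+\mu_{k-1}b_kz_k=\hat y_kP_k\hat x_k .
\]
Neither $\hat y_k$ nor $\hat x_k$ depends on $P_k$, so the last claim follows.
\end{proof}

Write $\hat y_k^{(i)}$ for the vectors belonging to $y=e_i^\top A^{-1}$, and $\hat x_k^{(j)}$ for those belonging to $x=Xe_j$. Let $\V_{kj}$ be the list consisting of $F_{kj}e_{\rho+1}$ and the vectors $E_\omega(\partial P_k/\partial\omega)\hat x_k^{(j)}$, where $\omega$ runs over the parameters of $P_k$. For a list $\W$ of column vectors and a row vector $\sigma$, define the seminorm
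\[
\|\sigma\|_\W=\sum_{w\in\W}|\sigma w| .
\]
Substituting Lemma~\ref{lem:states} into \eqref{eq:N} gives the following formula.

\begin{theorem}\label{th:formula}
For a local representation of a nonsingular matrix $A$ and arbitrary weights,
\begin{equation}\label{eq:formula}
N_{ij}=\sum_{k=1}^n\big\|\hat y_k^{(i)}\big\|_{\V_{kj}} .
\end{equation}
\end{theorem}

For fixed $\rho$ each list $\V_{kj}$ has bounded length. Once $X$ is known, \eqref{eq:states} yields all these lists in $\Oh(mn)$ operations.

\section{Evaluation of the condition numbers}\label{sec:eval}

In this section we show that $\hat y^{(i)}_k$ factors into a part depending on $i$, a product of transitions, and a part depending on $k$. We then use this factorization to evaluate \eqref{eq:formula}.

\subsection{The $\{1;1\}$-quasiseparable case}

Let $\rho=1$ and put
\[
\alpha_k=a_kd_k-p_kq_k,\qquad\beta_k=b_kd_k-g_kh_k,\qquad
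\pi_k=a_kb_kd_k-a_kg_kh_k-b_kp_kq_k .
\]
Starting from $\theta_0=\phi_n=1$ and $\theta'_0=\phi'_n=0$, compute
\begin{equation}\label{eq:minors}
\begin{aligned}
\theta_k&=d_k\theta_{k-1}-p_kh_k\theta'_{k-1},&\theta'_k&=q_kg_k\theta_{k-1}+\pi_k\theta'_{k-1},\\
\phi_{k-1}&=d_k\phi_k-q_kg_k\phi'_k,&\phi'_{k-1}&=p_kh_k\phi_k+\pi_k\phi'_k .
\end{aligned}
\end{equation}
Finally, let $\Delta=\theta_n$, $\sigma_k=p_k\phi_k-a_kg_k\phi'_k$, $\tau_k=g_k\theta_{k-1}-b_kp_k\theta'_{k-1}$, and
\begin{align*}
Y_k^-&=\big(\theta_k,\ \ a_kh_k\theta'_{k-1}-q_k\theta_{k-1},\ \ -\alpha_k\theta'_{k-1}\big),\\
Y_k^0&=\big(-\tau_k\phi'_k,\ \ \theta_{k-1}\phi_k-a_kb_k\theta'_{k-1}\phi'_k,\ \ -\sigma_k\theta'_{k-1}\big),\\
Y_k^+&=\big(-\beta_k\phi'_k,\ \ b_kq_k\phi'_k-h_k\phi_k,\ \ \phi_{k-1}\big).
\end{align*}

\begin{lemma}\label{lem:one}
We have $\Delta=\det A$. If $A$ is nonsingular, then
\begin{equation}\label{eq:one}
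\Delta\,\hat y_k^{(i)}=\begin{cases}
\sigma_i\,\alpha_{i-1}\cdots\alpha_{k+1}\,Y_k^-,&k<i,\\
Y_i^0,&k=i,\\
\tau_i\,\beta_{i+1}\cdots\beta_{k-1}\,Y_k^+,&k>i.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:minors}, $\theta_k\phi_k-\theta'_k\phi'_k$ does not depend on $k$, so it equals $\Delta$. Multiplying out and using \eqref{eq:minors} gives
\begin{equation}\label{eq:three}
\begin{aligned}
Y_k^-P_k&=(\alpha_k\theta_{k-1},\ 0,\ -\theta'_k),\\
Y_k^0P_k&=(\sigma_k\theta_{k-1},\ \theta_k\phi_k-\theta'_k\phi'_k,\ \tau_k\phi_k),\\
Y_k^+P_k&=(-\phi'_{k-1},\ 0,\ \beta_k\phi_k).
\end{aligned}
\end{equation}
Fix $i$ and write the right side of \eqref{eq:one} as $(\lambda_k,y_k,\mu_{k-1})$. Then $\lambda_n=\mu_0=0$, and
\[
(\lambda_k,\mu_k)=\begin{cases}\sigma_i\alpha_{i-1}\cdots\alpha_{k+1}\,(\theta_k,-\theta'_k),&1\le k<i,\\
\tau_i\beta_{i+1}\cdots\beta_k\,(-\phi'_k,\phi_k),&i\le k<n.\end{cases}
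\]
Hence \eqref{eq:three} says that $(\lambda_k,y_k,\mu_{k-1})P_k=(\lambda_{k-1},\Delta\delta_{ik},\mu_k)$ for every $k$, with $\lambda_0=\mu_n=0$. The outer entries show that $\lambda_k$ and $\mu_k$ obey \eqref{eq:states}. By Lemma~\ref{lem:states}, the middle entries give $yA=\Delta e_i^\top$. This proves \eqref{eq:one} for nonsingular $A$.

We prove $\theta_n=\det A$ by induction on $n$, the case $n=1$ being clear. For $i=n$ the vector $y$ above has $y_n=\theta_{n-1}$, which is the leading minor of order $n-1$ by induction. If this minor and $\det A$ are nonzero, then $y_n=\Delta(A^{-1})_{nn}=\Delta\theta_{n-1}/\det A$, so $\Delta=\det A$. Such generators are dense, and the general case follows by continuity.
\end{proof}

\begin{theorem}\label{th:exact}
Let $A$ be nonsingular and given by a local representation of order one. For arbitrary weights $E,F$, the matrices $X$ and $N$ can be computed exactly in $\Oh(mn)$ operations. In particular, this holds for $\K^{QS}$ and $\K^{GV}$ in the entrywise model.

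Explicitly, for each column $j$ put $U_0=V_{n+1}=0$ and
\begin{equation}\label{eq:sweeps}
U_k=|\alpha_k|U_{k-1}+\|Y_k^-\|_{\V_{kj}},\qquad V_k=|\beta_k|V_{k+1}+\|Y_k^+\|_{\V_{kj}} .
\end{equation}
Then
\begin{equation}\label{eq:out}
N_{ij}=\frac{|\sigma_i|U_{i-1}+\|Y_i^0\|_{\V_{ij}}+|\tau_i|V_{i+1}}{|\Delta|},\qquad i=1,\dots,n .
\end{equation}
\end{theorem}

\begin{proof}
The quantities in Lemma~\ref{lem:one} cost $\Oh(n)$ operations. The middle entries of \eqref{eq:one} form a quasiseparable representation of $\Delta A^{-1}$ of order one. By \eqref{eq:states} and \eqref{eq:local}, applied to this representation, $X=A^{-1}B$ costs $\Oh(mn)$ operations. So do the lists $\V_{kj}$.

Now insert \eqref{eq:one} into \eqref{eq:formula}. The factors in front of $Y_k^\pm$ are scalars, so they can be taken out of the seminorms. The terms with $k<i$ add up to
\[
\frac{|\sigma_i|}{|\Delta|}\sum_{k<i}|\alpha_{i-1}\cdots\alpha_{k+1}|\,\|Y_k^-\|_{\V_{kj}}=\frac{|\sigma_i|\,U_{i-1}}{|\Delta|}.
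\]
Likewise the terms with $k>i$ add up to $|\tau_i|V_{i+1}/|\Delta|$. This proves \eqref{eq:out}. Formulas \eqref{eq:sweeps} and \eqref{eq:out} cost $\Oh(n)$ operations per column.
\end{proof}

\begin{remark}
The algorithm divides only by $\det A$, so zero generators and zero principal minors need no special treatment. In the general model, one runs it with $F=0$ and adds \eqref{eq:genB}. The cost of that term, which also occurs in $\K_\eff$, is not included in Theorem~\ref{th:exact}.
\end{remark}

\subsection{Higher quasiseparable orders}

In this subsection $\rho$ is fixed, and implied constants may depend on it. We need an analogue of Lemma~\ref{lem:one} and a way to shorten lists.

\begin{lemma}\label{lem:rho}
Let $A$ be nonsingular. In $\Oh(n)$ operations one can compute the vectors $\hat y_i^{(i)}$, rows $\sigma_i,\tau_i\in\R^{1\times\rho}$, and matrices $\Phi_k,\Psi_k\in\R^{\rho\times\rho}$ and $Y_k^\pm\in\R^{\rho\times(2\rho+1)}$ such that
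\[
\hat y^{(i)}_k=\sigma_i\Phi_{i-1}\cdots\Phi_{k+1}Y_k^-\quad(k<i),\qquad
\hat y^{(i)}_k=\tau_i\Psi_{i+1}\cdots\Psi_{k-1}Y_k^+\quad(k>i).
\]
\end{lemma}

\begin{proof}
For $0\le k<n$, let $\mathcal L_k$ be the space of sequences $\lambda_0,\hat y_1,\dots,\hat y_k$ with $\mu_0=0$ and $\hat y_lP_l=(\lambda_{l-1},0,\mu_l)$ for $1\le l\le k$. The last of these equations defines $\mu_k$. An element of $\mathcal L_k$ is determined by $y_1,\dots,y_k,\lambda_k$, subject only to
\[
(y_1,\dots,y_k)\,A(1{:}k,1{:}k)+\lambda_kQ=0,
\]
where $Q$ has the columns $a_k\cdots a_{l+1}q_l$, $l\le k$. Each row of $A(k+1{:}n,1{:}k)$ is a combination of rows of $Q$, and the first $k$ columns of $A$ are independent. So these $k$ equations are independent, and $\dim\mathcal L_k=\rho$.

Suppose a basis of $\mathcal L_{k-1}$ has been chosen. We store only the values $(\lambda_{k-1},\mu_{k-1})$ of its $\rho$ elements. An element of $\mathcal L_k$ corresponds to a pair $(\sigma,\hat y_k)$, where $\sigma$ is the coordinate row of its restriction to $\mathcal L_{k-1}$. There are two conditions on this pair. The values $\lambda_{k-1},\mu_{k-1}$ determined by $\sigma$ must agree with those read from $\hat y_kP_k$ and $\hat y_k$, and the middle entry of $\hat y_kP_k$ must vanish. This is a linear system of bounded size. A basis of its solutions gives the rows of $[\Phi_k\ \ Y_k^-]$, and with them the values $(\lambda_k,\mu_k)$ for the next step. The element of $\mathcal L_{i-1}$ with coordinates $\sigma$ then has $\hat y_k=\sigma\Phi_{i-1}\cdots\Phi_{k+1}Y_k^-$.

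The same construction, run from $k=n$ downwards, gives $\Psi_k$ and $Y_k^+$. Finally, for each $i$ consider the triples $(\sigma_i,\hat y_i,\tau_i)$ that satisfy the matching conditions on both sides of $i$, and for which $\hat y_iP_i$ has middle entry $1$. By Lemma~\ref{lem:states} they correspond bijectively to the solutions of $yA=e_i^\top$. So this system of bounded size has exactly one solution, and it is the required one.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $\W$ be a list of $s$ vectors in $\R^\rho$, and let $0<\delta<1$. In a number of operations polynomial in $s$ and $1/\delta$, one can compute a list $\W'$ of at most $\lceil4\rho^2/\delta\rceil^\rho$ vectors such that
\[
(1-\delta)\|\sigma\|_\W\le\|\sigma\|_{\W'}\le\|\sigma\|_\W\qquad\text{for all }\sigma .
\]
\end{lemma}

\begin{proof}
Discard zero vectors. After passing to the span of $\W$, we may assume that $\|\cdot\|_\W$ is a norm. Its unit ball is a polytope, and each vertex annihilates $\rho-1$ independent members of $\W$. So a set of $\Oh(s^{\rho-1})$ unit vectors containing all vertices can be listed.

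Choose $\rho$ of these, $\sigma^1,\dots,\sigma^\rho$, with determinant of largest modulus. By multilinearity, this choice is maximal over the whole ball. Use $\sigma^1,\dots,\sigma^\rho$ as the coordinate basis for rows, and the dual basis for columns. Then Cramer's rule and the normalization of the $\sigma^l$ give
\[
\|\sigma\|_\infty\le\|\sigma\|_\W,\qquad\sum_{w\in\W}\|w\|_1=\sum_l\|\sigma^l\|_\W=\rho .
\]

Divide $[-1,1]^\rho$ into $\lceil4\rho^2/\delta\rceil^\rho$ equal cubes. Group the vectors $w$ according to the cube containing $w/\|w\|_1$, and let $\W'$ list the sums of the groups. The upper bound is the triangle inequality. If $\bar w$ is a point of the cube of $w$, then
\[
\big|\sigma w-\|w\|_1\,\sigma\bar w\big|\le\frac{\delta}{2\rho}\|w\|_1\|\sigma\|_\infty .
\]
Within one group, the numbers $\|w\|_1\sigma\bar w$ have the same sign. Therefore
\[
\|\sigma\|_\W-\|\sigma\|_{\W'}\le\frac\delta\rho\|\sigma\|_\infty\sum_{w\in\W}\|w\|_1\le\delta\|\sigma\|_\W .\qedhere
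\]
\end{proof}

\begin{theorem}\label{th:approx}
For every $\rho$ there is a constant $\kappa$ with the following property. Let $A$ be nonsingular and given by a local representation of order $\rho$, let $E,F$ be arbitrary weights, and let $0<\varepsilon<1$. A deterministic algorithm computes, in $\Oh(mn\varepsilon^{-\kappa})$ operations, the solution $X$ and a matrix $\widetilde N$ with
\[
(1-\varepsilon)N\le\widetilde N\le N .
\]
Hence it determines $\K_{E,F}$ with relative error at most $\varepsilon$.
\end{theorem}

\begin{proof}
The middle entries in Lemma~\ref{lem:rho} form a quasiseparable representation of $A^{-1}$. So $X$ and the lists $\V_{kj}$ cost $\Oh(mn)$ operations. Fix $j$. In \eqref{eq:formula} we evaluate the term $k=i$ directly. We treat the terms $k<i$ below; the terms $k>i$ are handled symmetrically.

Put $\W_k=Y_k^-\V_{kj}$. On pairs consisting of a matrix and a list, define the associative product
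\[
(\Phi,\W)*(\Phi',\W')=(\Phi'\Phi,\ \Phi'\W\cup\W'),
\]
where the union keeps repetitions. The seminorm of the product is $\|\sigma\Phi'\|_\W+\|\sigma\|_{\W'}$. By Lemma~\ref{lem:rho}, the terms $k<i$ add up to the seminorm of $(\Phi_1,\W_1)*\dots*(\Phi_{i-1},\W_{i-1})$ at $\sigma_i$.

Place the pairs $(\Phi_k,\W_k)$, $k<n$, on the leaves of a complete binary tree with at least $n$ and fewer than $2n$ leaves. Fill the remaining leaves with $(I,\emptyset)$. Let $\delta_\nu=\varepsilon/(4(\nu+1)^2)$, and make two passes.
\begin{itemize}
\item Going up, store at each inner node the product of the pairs stored at its two children.
\item Going down, give each node a prefix pair. The root receives $(I,\emptyset)$. A left child receives the prefix pair of its parent. A right child receives the product of that pair and the pair stored at its left sibling.
\end{itemize}
Whenever a pair is formed at a node of height $\nu$, shorten its list by Lemma~\ref{lem:reduce} with $\delta=\delta_\nu$. Without shortening, the prefix pair of leaf $i$ would be exactly the product of the first $i-1$ pairs. We evaluate the seminorm of the computed prefix pair at $\sigma_i$.

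The matrices in all pairs are exact. If the seminorms of two pairs lie between $\gamma$ times their exact values and their exact values, the same is true for their product. Each $\W_k$ reaches leaf $i$ through at most one shortening per height in each pass. So the computed value lies below the exact one, and their ratio is at least
\[
\prod_{\nu\ge0}(1-\delta_\nu)^2\ge1-2\sum_{\nu\ge0}\delta_\nu=1-\frac{\pi^2}{12}\varepsilon\ge1-\varepsilon .
\]

The lists handled at height $\nu$ have length $\Oh(((\nu+2)^2/\varepsilon)^\rho)$. A node of that height therefore costs $\Oh(((\nu+2)/\varepsilon)^\kappa)$ operations, with $\kappa$ depending only on $\rho$. There are at most $2n/2^\nu$ such nodes, and $\sum_\nu2^{-\nu}(\nu+2)^\kappa$ converges. The cost per column is thus $\Oh(n\varepsilon^{-\kappa})$.
\end{proof}

To show that approximation is necessary, we use the following theorem of Ben-Or \cite{BO}. If an algebraic computation tree decides membership in a subset of $\R^\nu$ with $L$ connected components, then its depth is at least $c\log L-c'\nu$, where $c,c'>0$ are absolute constants. Such trees allow exactly the operations counted in this paper.

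\begin{theorem}\label{th:lower}
Let $n$ be even and $m=1$. Every algebraic computation tree that computes $\K^{QS}$ exactly in the entrywise model, for all nonsingular matrices given by a quasiseparable representation of order two, has depth $\Omega(n\log n)$.
\end{theorem}

\begin{proof}
Let $n=2\nu$ and $\zeta\in[1,\nu]^\nu$. For numbers $\gamma_i>0$ to be chosen, take
\[
d_k=1,\qquad a_k=I_2\ \ (1<k<n),\qquad q_k=(1,k)^\top\ \ (k\le\nu),\qquad p_{\nu+i}=\gamma_i(-\zeta_i,1)\ \ (1\le i\le\nu),
\]
and let all other generators be zero. Then
\[
A=\begin{bmatrix}I&0\\-\Gamma&I\end{bmatrix},\qquad A^{-1}=\begin{bmatrix}I&0\\\Gamma&I\end{bmatrix},\qquad\Gamma_{ik}=\gamma_i(\zeta_i-k).
\]
Let $X=e_1+\dots+e_\nu$ and $B=AX$. The vectors $f_k$ are nonnegative and depend on neither $\zeta$ nor $\gamma$. The first $\nu$ entries of $N$ equal $2$.

For row $\nu+i$ of $A^{-1}$, we have $\lambda_k=p_{\nu+i}$ if $1\le k<\nu+i$, and $\lambda_k=0$ otherwise. Put $\psi(t)=\sum_{k=1}^\nu|t-k|$. In \eqref{eq:formula}, the first $\nu$ entries of $B$ contribute $\gamma_i\psi(\zeta_i)$, and so do the $d_k$. Adding the contributions of $B_{\nu+i}$ and of the generators $q,a,p$ gives
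\[
N_{\nu+i}=\gamma_i\big(2\psi(\zeta_i)+\xi_i\big),\qquad
\xi_i=\nu\Big|\zeta_i-\frac{\nu+1}2\Big|+(\zeta_i,1)\Big(f_\nu+\sum_{k<\nu+i}f_k\Big)>0 .
\]

On $[1,\nu]$, the function $\psi$ is the piecewise linear interpolant, at the integers, of the strictly convex function
\[
\chi(t)=\tfrac12t(t-1)+\tfrac12(\nu-t)(\nu-t+1)\ge0 .
\]
Thus $\psi\ge\chi$ there, with equality only at the integers. Choose $\gamma_i=2/(2\chi(\zeta_i)+\xi_i)$. All data can be built from $\zeta$ in $\Oh(n)$ operations, and $\K^{QS}=2$ holds exactly when $\zeta\in\{1,\dots,\nu\}^\nu$. This set has $\nu^\nu$ components. Since the condition $\zeta\in[1,\nu]^\nu$ can be tested in $\Oh(n)$ operations, Ben-Or's theorem gives the result.
\end{proof}

\section{Relationships between the condition numbers}\label{sec:rel}

In this section $\rho=1$ and $n\ge3$. Statements about $\K^{GV}$ refer to any Givens-vector representation via tangents of $A$. We prove every inequality entry by entry for the matrices $N$.

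Fix $(i,j)$, and let $y=e_i^\top A^{-1}$, $x=Xe_j$ and $M_{kl}=y_kA_{kl}x_l$. Define $D_k=M_{kk}$ and
\begin{align*}
R_k&=y_kp_kf_{k-1},&C_k&=\lambda_kq_kx_k,&T_k&=\lambda_ka_kf_{k-1},&S_k&=\lambda_kf_k,\\
R'_k&=y_kg_kz_k,&C'_k&=\mu_{k-1}h_kx_k,&T'_k&=\mu_{k-1}b_kz_k,&S'_k&=\mu_kz_k .
\end{align*}
Thus $R_k$ and $C_k$ are the row and column sums of the strictly lower part of $M$, and $T_k$ is the sum of the block $M(k+1{:}n,1{:}k-1)$. The primed quantities are the corresponding sums in the strictly upper part. From \eqref{eq:states},
\begin{equation}\label{eq:flow}
S_{k-1}=T_k+R_k,\qquad S_k=T_k+C_k,\qquad S'_{k-1}=T'_k+C'_k,\qquad S'_k=T'_k+R'_k .
\end{equation}
The numbers $S_0,S_n,T_1,T_n$ and their primed versions vanish, as do $R_1,C'_1,C_n,R'_n$. The equations $Ax=Be_j$ and $yA=e_i^\top$ give
\begin{equation}\label{eq:sums}
R_k+D_k+R'_k=\eta_k:=y_kB_{kj},\qquad C_k+D_k+C'_k=\xi_k:=\delta_{ik}x_i .
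\end{equation}

Let $\B$ be the $(i,j)$ entry of \eqref{eq:genB}. By the triangle inequality,
\begin{equation}\label{eq:Bterm}
\B\ge|x_i|=\sum_k|\xi_k|,\qquad\text{and in the entrywise model}\quad\B=\sum_k|\eta_k| .
\end{equation}

We have $\ell_k\,\partial(c_k,s_k)/\partial\ell_k=(-s_k^2c_k,\ c_k^2s_k)$. So the parameter $\ell_k$ contributes $|G_k|$ to \eqref{eq:formula}, and similarly $u_k$ contributes $|G'_k|$, where
\[
G_k=c_k^2T_k-s_k^2R_k,\qquad G'_k=r_k^2T'_k-t_k^2C'_k .
\]
For $k=1,n$ we put $c_k=r_k=1$ and $s_k=t_k=0$, so that $G_k=G'_k=0$. Write
\[
H_k=|C_k|+|R'_k|,\qquad J_k=|R_k|+|C'_k|,\qquad\bar T_k=|T_k|+|T'_k|,
\]
and define $\bar S_k$ and $\bar G_k$ in the same way as $\bar T_k$. Let $D,H,J,T,G$ be the sums over $k$ of $|D_k|,H_k,J_k,\bar T_k,\bar G_k$, respectively. By Theorem~\ref{th:formula} and \eqref{eq:N}, the $(i,j)$ entries of the four matrices $N$ are
\begin{equation}\label{eq:four}
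\begin{aligned}
N^\eff&=\B+D+H+J,&N^{QS}&=N^\eff+T,\\
N^{GV}&=\B+D+H+G,&N^{\rm un}&=\B+\sum_{k,l}|M_{kl}| .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:ineq}
In the general model,
\begin{gather}
\bar S_k\le G+\sum_{l\le k}H_l,\qquad J\le H+2G,\qquad\bar T_k\le\tfrac12(H+J),\label{eq:basic}\\
N^{QS}\le N^{GV}+G+\sum_{k=1}^{n-1}\bar S_k .\label{eq:key}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:flow}, $T_k=s_k^2S_{k-1}+G_k$ and $R_k=c_k^2S_{k-1}-G_k$. Likewise $T'_k=t_k^2S'_{k-1}+G'_k$ and $C'_k=r_k^2S'_{k-1}-G'_k$. Hence
\[
\bar T_k\le\bar S_{k-1}+\bar G_k,\qquad J_k+\bar T_k\le\bar S_{k-1}+2\bar G_k,\qquad\bar S_k\le\bar T_k+H_k .
\]
The first and third of these give the bound for $\bar S_k$ by induction. Summing the second gives \eqref{eq:key}. The second and third give $J_k\le\bar S_{k-1}-\bar S_k+H_k+2\bar G_k$, whose sum over $k$ is $J\le H+2G$.

Finally, the sequence $S_0,T_1,S_1,\dots,T_n,S_n$ starts and ends at zero, and its increments are $-R_l$ and $C_l$. So $2|T_k|\le\sum_l(|R_l|+|C_l|)$. The same holds for the primed quantities, which gives the bound for $\bar T_k$.
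\end{proof}

\begin{theorem}\label{th:general}
Let $A$ be a nonsingular $\{1;1\}$-quasiseparable matrix with $n\ge3$. In the general model, and hence also in the entrywise model,
\[
\K^{QS}\le n\,\K^{GV},\qquad\K^{QS}\le\frac n2\,\K_\eff,\qquad\K^{QS}\le\frac{n+1}2\,\K,\qquad\K_\eff\le2\,\K^{GV}.
\]
\end{theorem}

\begin{proof}
Since $\bar S_1=H_1$, we have $G+\bar S_1\le N^{GV}$. By \eqref{eq:basic}, each of the other $n-2$ terms $\bar S_k$ in \eqref{eq:key} is at most $N^{GV}$. This proves the first inequality. The second follows from $T\le(n-2)(H+J)/2$, and the fourth from $J\le H+2G$.

For the third, append to $M$ the row $(-\xi_1,\dots,-\xi_n)$, and call the result $\widetilde M$. The expression $D+H+J+T+\sum_k|\xi_k|$ is a seminorm of $\widetilde M$. By \eqref{eq:sums}, every column of $\widetilde M$ has sum zero. So $\widetilde M$ is a nonnegative combination of matrices that have one entry $1$ and one entry $-1$ in a common column and zeros elsewhere. This combination can be chosen without cancellation, so that its coefficients add up to $\frac12(\sum_{k,l}|M_{kl}|+|x_i|)$.

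Consider such a matrix, supported in column $k$. If its nonzero entries lie in rows $l<l'\le n$, its seminorm is $l'-l+2$, whether or not $k$ lies between $l$ and $l'$. If they lie in row $l$ and in the appended row, its seminorm is $|l-k|+2$. Both values are at most $n+1$. Therefore
\[
D+H+J+T+|x_i|\le\frac{n+1}2\Big(\sum_{k,l}|M_{kl}|+|x_i|\Big).
\]
Since $\B-|x_i|\ge0$, it follows that $N^{QS}\le\frac{n+1}2N^{\rm un}$.
\end{proof}

In the entrywise model, $\B$ also controls the row sums of $M$. This lowers two of the constants.

\begin{theorem}\label{th:entry}
Let $A$ be a nonsingular $\{1;1\}$-quasiseparable matrix. In the entrywise model,
\[
\K^{QS}\le\frac{2n}3\,\K^{GV}\quad(n\ge3),\qquad\qquad\K^{QS}\le\frac{n-1}2\,\K_\eff\quad(n\ge5).
\]
\end{theorem}

\begin{proof}
Put $L_k=D_k+C_k+R'_k$, so that $|L_k|\le|D_k|+H_k$. By \eqref{eq:flow} and \eqref{eq:sums},
\begin{equation}\label{eq:incr}
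S_k-S_{k-1}=L_k-\eta_k,\qquad S'_k-S'_{k-1}=L_k-\xi_k .
\end{equation}
Summing these from $k+1$ to $n$ and using \eqref{eq:Bterm} gives $\frac12\bar S_k\le\B+D+\sum_{l>k}H_l$. Adding the first bound in \eqref{eq:basic}, we obtain
\begin{equation}\label{eq:twothirds}
\bar S_k\le\tfrac23N^{GV}.
\end{equation}

Next, the sequences $(S_k)$ and $(S'_k)$ start and end at zero. So each term is at most half the total variation of its sequence in modulus. For the first increments we use $S_1=\xi_1-D_1$ and $S'_1=\eta_1-D_1$, and for the others we use \eqref{eq:incr}. This gives
\[
\bar S_k\le|D_1|+\sum_{l\ge2}|L_l|+\frac12\sum_l(|\eta_l|+|\xi_l|)\le\B+D+H-H_1 .
\]
Since $\bar S_1=H_1$, we conclude that $G+\bar S_1+\bar S_{n-1}\le N^{GV}$. Applying \eqref{eq:twothirds} to the remaining $n-3$ terms of \eqref{eq:key} yields
\[
N^{QS}\le2N^{GV}+\tfrac23(n-3)N^{GV}=\tfrac{2n}3N^{GV}.
\]

We turn to the second inequality. By \eqref{eq:sums},
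\begin{align*}
2\max(|R_k|,|R'_k|)&\le|R_k|+|R'_k|+|D_k|+|\eta_k|,\\
2\max(|C_k|,|C'_k|)&\le|C_k|+|C'_k|+|D_k|+|\xi_k| .
\end{align*}
Hence $H_k$ and $J_k$ are both at most $\frac12(H_k+J_k)+|D_k|+\frac12(|\eta_k|+|\xi_k|)$. From \eqref{eq:flow},
\[
T_2=C_1-R_2,\quad T'_2=R'_1-C'_2,\quad T_{n-1}=R_n-C_{n-1},\quad T'_{n-1}=C'_n-R'_{n-1}.
\]
The indices $1,2,n-1,n$ are distinct, so
\[
\bar T_2+\bar T_{n-1}\le H_1+J_2+H_{n-1}+J_n\le\tfrac12(H+J)+D+\B .
\]
Each of the other $n-4$ terms of $T$ is at most $\frac12(H+J)$. For $n\ge5$ we get
\[
T\le\tfrac{n-3}2(H+J)+D+\B\le\tfrac{n-3}2N^\eff ,
\]
and therefore $N^{QS}\le\frac{n-1}2N^\eff$.
\end{proof}

\section{Extremal examples}\label{sec:ex}

In this section we show that the constants of Section~\ref{sec:rel} cannot be lowered.

\begin{theorem}\label{th:sharp}
Let $m\ge1$. The first three constants of Theorem~\ref{th:general} are optimal in the general model for every $n\ge3$, and the third is optimal in the entrywise model too. The fourth cannot be replaced by a smaller constant independent of $n$, even in the entrywise model. Both constants of Theorem~\ref{th:entry} are optimal for every $n$ in their stated ranges.
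\end{theorem}

The proof consists of the five examples below. We take $m=1$; for larger $m$, repeat the column. The first four examples share a limiting argument.

Let $A_0$ have rank $n-1$, with left null vector $y_0$ and right null vector $x_0$. Choose $A_1$ with $y_0A_1x_0\ne0$. For small $\epsilon>0$, the matrix $A=A_0+\epsilon A_1$ is nonsingular, and expanding its determinant and adjugate gives
\[
\epsilon A^{-1}\longrightarrow\frac{x_0y_0}{y_0A_1x_0}\qquad(\epsilon\to0).
\]
Fix $x$, and put $X=x$ and $B=Ax$. The term $\B$ stays bounded in two situations:
\begin{itemize}
\item in the entrywise model with $x=x_0$, because then $B=\Oh(\epsilon)$;
\item in the general model with a single parameter, $B=\omega^B_1Z_1$, because then $\B=|x_i|$.
\end{itemize}
For row $i$, the matrix $\epsilon M$ tends to $(x_0)_iM_0/(y_0A_1x_0)$, where $M_0=\operatorname{diag}(y_0)A_0\operatorname{diag}(x)$. All rows thus have the same limit up to a scalar factor. In both situations, the ratio of two condition numbers therefore tends to the ratio of the expressions \eqref{eq:four}, evaluated at $M_0$ with $\B=0$.

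Two of the examples use $c_k=0$ or $r_k=0$, which corresponds to an infinite tangent. For fixed $\epsilon$, the expressions \eqref{eq:four} are continuous in the cosine-sine pairs, so the same ratios are approached with finite tangents. By the same continuity, zero entries of $x$ can be avoided.

In Examples~\ref{ex:1}--\ref{ex:4}, the rows of $A_0$ that are not listed are those of the identity. In each case $A_0$ has rank $n-1$ and $A$ is $\{1;1\}$-quasiseparable. Givens-vector parameters $v_k,w_k$ that are not listed are zero.

\begin{example}\label{ex:1}
Let rows $1$ and $n$ of $A_0$ equal $(e_1+e_n)^\top$. Take $y_0^\top=x=x_0=e_1-e_n$ and $A_1=e_ne_n^\top$. The matrix $M_0$ has entries $1$ at $(1,1)$ and $(n,n)$, and $-1$ at $(1,n)$ and $(n,1)$. So $N^{QS}=2n+2$ and $N^{\rm un}=4$. In the entrywise model, $\K^{QS}/\K\to(n+1)/2$.
\end{example}

\begin{example}
Let rows $1$ and $n$ of $A_0$ equal $(e_2+e_n)^\top$, and let row $2$ be $e_1^\top$. Take $y_0^\top=e_1-e_n$, $x=x_0=e_2-e_n$ and $A_1=e_ne_n^\top$. A Givens-vector representation is
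\[
v_1=v_2=1,\quad w_1=\sqrt2,\quad(c_2,s_2)=(1,0),\quad r_2=t_2=1/\sqrt2,
\]
with $(c_k,s_k)=(r_k,t_k)=(0,1)$ for $3\le k<n$. The matrix $M_0$ has entries $1$ at $(1,2)$ and $(n,n)$, and $-1$ at $(1,n)$ and $(n,2)$. Here $D=H=1$, $J=3$ and $T=2n-5$. Also $G=|G'_2|=1$. So $N^{QS}=2n$ and $N^{GV}=3$, and the ratio $2n/3$ is approached in the entrywise model.
\end{example}

\begin{example}
Let $n\ge5$. Let rows $1$ and $n$ of $A_0$ equal $(e_2+e_{n-1})^\top$, let row $2$ be $e_1^\top$, and let row $n-1$ be $e_n^\top$. Take $y_0^\top=e_1-e_n$, $x=x_0=e_2-e_{n-1}$ and $A_1=e_1e_2^\top$. The matrix $M_0$ has entries $1$ at $(1,2)$ and $(n,n-1)$, and $-1$ at $(1,n-1)$ and $(n,2)$. Here $D=0$, $H=J=2$ and $T=2(n-3)$. In the entrywise model, $\K^{QS}/\K_\eff\to(n-1)/2$.
\end{example}

\begin{example}\label{ex:4}
Let rows $2$ and $n$ of $A_0$ equal $e_1^\top$, and let row $1$ be $e_2^\top$. Take $y_0^\top=e_2-e_n$, $x_0=e_n$, $A_1=e_ne_n^\top$ and $x=e_1$. Use the general model with the single pattern $Z_1=B=e_2+e_n$. A Givens-vector representation is
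\[
v_1=\sqrt2,\quad w_1=1,\quad c_2=s_2=1/\sqrt2,\quad(c_k,s_k)=(0,1)\ \ (3\le k<n),
\]
with $(r_k,t_k)=(1,0)$ for all $k$. Now $M_0=(e_2-e_n)e_1^\top$. So $D=H=0$, $J=2$, $T=n-2$ and $G=|G_2|=1$. The ratios $\K^{QS}/\K^{GV}$ and $\K^{QS}/\K_\eff$ approach $n$ and $n/2$, respectively.
\end{example}

\begin{example}
Let $n\ge4$ be even. Let $A$ be tridiagonal with zero diagonal, subdiagonal entries $1$ and superdiagonal entries $-1$, represented with all tangents zero. Let $x$ be the vector of ones, so that $B=e_n-e_1$. In the entrywise model, \eqref{eq:four} gives
\[
N^{GV}=2\|y\|_1,\qquad N^\eff=4\|y\|_1-|y_1|-|y_n| .
\]
For odd $i$, row $i$ of $A^{-1}$ has entries $1$ in the even positions after $i$. For even $i$, it has entries $-1$ in the odd positions before $i$. All other entries vanish. Hence $\K^{GV}=n$ and $\K_\eff=2n-1$, and their ratio $\K_\eff/\K^{GV}$ tends to $2$.
\end{example}

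This completes the proof of Theorem~\ref{th:sharp}.

\section{Concluding remarks}\label{sec:end}

For entrywise perturbations of the right-hand sides, the structured condition numbers of a $\{1;1\}$-quasiseparable system can be computed exactly at the order of cost of a fast solver. The effective condition number has the same order of cost, but it can be too small by a factor approaching $(n-1)/2$. At higher fixed orders, linear cost is attainable for any fixed relative accuracy. It is not attainable for the exact value in the algebraic computation tree model.

All operation counts here refer to exact arithmetic. The minors in \eqref{eq:minors} may overflow, and we have not analysed rounding errors. A floating-point version of Theorem~\ref{th:exact} along the lines of \cite{Dh,Ha} is a natural next step. The constants in Theorem~\ref{th:approx} grow quickly with $\rho$, and we do not claim that this algorithm is practical for large orders.

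\end{document}
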